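# Characterization of distributions by regression depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression depth (RD) of Rousseeuw and Hubert (1999) turns a joint distribution of covariates and response into a function on the space of linear fits. Can the distribution be recovered from that function?

Struyf and Rousseeuw (1999) showed that it can for empirical distributions. For halfspace depth, the location counterpart of RD, Nagy (2021) showed that recovery can fail even for smooth densities.

This article gives positive answers for populations. In every dimension, RD and the distribution of the covariates determine the joint distribution under two weak integrability conditions. For bounded distributions satisfying density bounds, the determination is Hölder stable. In simple regression, RD alone distinguishes any two distributions whose responses have conditional densities, with no condition on tails, smoothness or the regression function. In every dimension, RD alone distinguishes a regression symmetric density from all other distributions.

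**AMS 2020 Classification:** Primary 62H05; Secondary 62G35, 62J05, 44A12.

**Key words and phrases:** regression depth, characterization, logarithmic potential, maximum principle, Crofton metric.

**Running title:** Characterization by regression depth.

## 1 Introduction

A depth function condenses a multivariate distribution into one real-valued function, and it is natural to ask what is lost. The halfspace depth (HD) of Tukey (1975) determines empirical distributions (Struyf and Rousseeuw, 1999) (SR99) and distributions with smooth depth contours (Kong and Zuo, 2010). It does not determine all distributions. Nagy (2021) (N21) found two different stable laws with the same HD in every dimension $d\ge2$.

Rousseeuw and Hubert (1999) (RH99) carried HD over to the linear fits
$$y=w'\beta,\qquad w=(1,x')',\quad x\in\mathbb R^{p-1},\quad \beta\in\mathbb R^p,\quad p\ge2 .$$
The maximizer of their regression depth (RD) was studied by Bai and He (1999), Van Aelst and Rousseeuw (2000) (VAR00) and Zuo (2020) (Z20). Z20 also computed the whole population function $\beta\mapsto \mathrm{RD}(\beta;P)$ for the bivariate normal distribution and for the uniform distribution on a disc. Those examples suggest the converse question: does this function determine the distribution $P$ of $(x,y)$? The only earlier answer I know of is in SR99, and it concerns empirical distributions.

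This article proves three characterizations. Call the distribution of $x$ the *design*.

1. For every $p$, two distributions with the same design and the same RD are equal, under weak integrability conditions (Theorem 4.1). No regression model is assumed. Theorem 4.2 is a quantitative version.
2. For $p=2$, RD determines the design as well. It is enough that $y$ has a conditional density given $x$ under both distributions (Theorem 5.1). So N21's counterexample has no analogue among densities in simple regression.
3. For every $p$, a regression symmetric distribution with no mass on its central hyperplane is determined by its RD among all probability measures (Theorem 6.1).

Recovery of an unknown design when $p\ge3$ and regression symmetry fails is not settled here.

Section 2 describes RD as a distance. Section 3 collects the consequences of equal depth that the proofs need. Section 4 treats a given design by a maximum principle, Section 5 treats simple regression by an energy identity, and Section 6 treats the symmetric case by an explicit formula.

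## 2 Regression depth of Rousseeuw and Hubert (1999)

Write $r(\beta)=y-w'\beta$, $e_1=(1,0,\dots,0)'$, and $I(\cdot)$ for an indicator. It is convenient to allow $P$ to be any finite Borel measure on $\mathbb R^{p-1}\times\mathbb R$. The following form of the definition is Lemma 2.1(ii) of Z20.

**Definition 2.1** For $\beta\in\mathbb R^p$ and $v\neq0$, let
$$D(\beta,v;P)=P\big(r(\beta)\,w'v\ge0\big),\qquad \mathrm{RD}(\beta;P)=\inf_{v\ne0}D(\beta,v;P).$$

The sets $\{w'v=0\}$, $v\neq 0$, are called *vertical hyperplanes*. They may carry mass. For the other hyperplanes we usually assume

**A0:** $P(r(\beta)=0)=0$ for every $\beta$.

For given $\beta$ and $v$, the moving fit $\beta+sv$ passes through the point $(x,y)$ at the *crossing time*
$$t=t(\beta,v)=r(\beta)/w'v ,$$
with $t=+\infty$ if $w'v=0$. The mass between two fits is
$$d_P(\beta,\gamma)=P\big(r(\beta)r(\gamma)<0\big).$$

**Lemma 2.1** Under A0, for all $\beta,\gamma$, $v\ne0$ and $s>0$:

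(i) $d_P(\beta,\beta+sv)=P(0<t<s)=D(\beta,v;P)-D(\beta+sv,v;P)$;

(ii) $|\mathrm{RD}(\beta;P)-\mathrm{RD}(\gamma;P)|\le d_P(\beta,\gamma)$.

**Proof:** If $w'v\ne0$, then $r(\beta+sv)=(t-s)w'v$. Hence $d_P(\beta,\beta+sv)=P(0<t<s)$ and $D(\beta+sv,v;P)=P(t\ge s)$, the latter also for $s=0$. Since $P(t=0)=0$, (i) follows.

Where $r(\beta)$ and $r(\gamma)$ have the same strict sign, the events defining $D(\beta,v;P)$ and $D(\gamma,v;P)$ agree for every $v$. This gives (ii). ■

**Example 2.1** Let $y=0$ almost surely and let $x$ have a density. Then $\mathrm{RD}(0;P)=1$. For $\beta\ne0$,
$$\mathrm{RD}(\beta;P)\le D(\beta,\beta;P)=P(w'\beta=0)=0.$$
All these distributions have the same RD. Some condition excluding mass on the fitted hyperplanes is therefore needed to recover the design. ■

**Remarks 2.1**

(I) Each point $(x,y)$ corresponds to the hyperplane $\{\beta:r(\beta)=0\}$ of the parameter space. In this picture RD is the mass that must be crossed to reach infinity (RH99; Amenta et al., 2000). The pseudometric $d_P$ is Busemann's (1976) Crofton construction for Hilbert's fourth problem. Our question is whether such a metric is determined by the distance to the hyperplane at infinity.

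(II) The Cramér–Wold theorem does not apply directly. For each $\beta$, RD reports the mass of just one double wedge, and which wedge it is depends on the unknown $P$. ■

## 3 Preliminary results

Throughout, $\mu=P-Q$ and $|\mu|$ is its total variation measure. The first lemma says that equal depth forces a sign condition on $\mu$ along one ray from every fit.

**Lemma 3.1** Let $P$ and $Q$ satisfy A0, and put $\delta=\sup_\beta|\mathrm{RD}(\beta;P)-\mathrm{RD}(\beta;Q)|$. For every $\beta$ there is a unit vector $v$ such that
$$\mu\big(0<t(\beta,v)<s\big)\ge-2\delta\qquad\text{for all }s>0. \tag{1}$$

**Proof:** Choose unit vectors $v_k\to v$ with $D(\beta,v_k;Q)\le \mathrm{RD}(\beta;Q)+1/k$. By Lemma 2.1,
$$\begin{aligned}
d_Q(\beta,\beta+sv_k)&=D(\beta,v_k;Q)-D(\beta+sv_k,v_k;Q)\\
&\le \mathrm{RD}(\beta;Q)-\mathrm{RD}(\beta+sv_k;Q)+1/k\\
&\le \mathrm{RD}(\beta;P)-\mathrm{RD}(\beta+sv_k;P)+2\delta+1/k\\
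&\le d_P(\beta,\beta+sv_k)+2\delta+1/k .
\end{aligned}$$
By A0 and dominated convergence, $d_P$ and $d_Q$ are continuous. Let $k\to\infty$ and apply Lemma 2.1(i). ■

The next two lemmas deal with designs that charge vertical hyperplanes, such as discrete designs. For a linear subspace $V\subset\mathbb R^p$, let $P^V$ be the restriction of $P$ to $\{w\in V\}$.

**Lemma 3.2** If $P$ and $Q$ have the same RD, then so do $P^V$ and $Q^V$ for every $V$.

**Proof:** A proper subspace is a finite intersection of hyperplanes, so it suffices to take $V=v^\perp$. We show that
$$\lim_{s\to\infty}\mathrm{RD}(\beta+sv;P)=\mathrm{RD}(\beta;P^V).$$
On $\{w\in V\}$ we have $r(\beta+sv)=r(\beta)$. Thus $\mathrm{RD}(\beta+sv;P)\ge \mathrm{RD}(\beta;P^V)$.

Conversely, fix $u\ne0$. The product $r(\beta+sv)\,w'(v+u/s)$ equals $r(\beta)w'u/s$ when $w\in V$, and it tends to $-\infty$ otherwise. Therefore $D(\beta+sv,v+u/s;P)\to D(\beta,u;P^V)$. Take the infimum over $u$. ■

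**Lemma 3.3** Suppose that $P\ne Q$ satisfy A0 and have the same RD. Let $V$ have the smallest dimension $k$ among subspaces with $P^V\ne Q^V$. Then $k\ge2$. In affine coordinates on $\{x:w\in V\}$, the measures $P^V$ and $Q^V$ have the same RD as measures in a regression with $k$ parameters. The total variation of their difference gives no mass to any vertical hyperplane of that regression.

**Proof:** The affine coordinates give $w=A\tilde w$, where $A$ is $p\times k$ of rank $k$ and $\tilde w$ has first entry one. Directions with $A'v=0$ give $D(\beta,v;P^V)$ its largest possible value. Hence $\mathrm{RD}(\beta;P^V)$ is the depth of $A'\beta$ in the new coordinates. Since $A'$ is onto, Lemma 3.2 gives equality of the two depths there. The assertion on vertical hyperplanes follows from the minimality of $k$.

If $k=1$, the depth is $a\mapsto\min\{P^V(y\le a),P^V(y\ge a)\}$, and the law of $y$ is atomless by A0. The maximum of this function is half the total mass. Up to a maximizer the function is $P^V(y\le a)$, and beyond it the function is $P^V(y\ge a)$. It therefore determines $P^V$, which contradicts $P^V\neq Q^V$. ■

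## 4 Characterization for a given design

We use two integrability conditions, the first of which implies A0.

**A1:** $\displaystyle\sup_\beta\int\big(\|w\|/|r(\beta)|\big)^{1/2}dP<\infty$.

**A2:** $\displaystyle\int\log(1+\|x\|+|y|)\,dP<\infty$.

**Theorem 4.1** Let $p\ge2$, and let $P$ and $Q$ have the same design and satisfy A1 and A2. If $\mathrm{RD}(\beta;P)=\mathrm{RD}(\beta;Q)$ for all $\beta$, then $P=Q$.

The proof applies a maximum principle to the logarithmic potential
$$\varphi(\beta)=\int \ell_\beta\,d\mu,\qquad \ell_\beta=\log\frac{|r(\beta)|}{1+|w'\beta|}.$$

**Lemma 4.1** Let $P$ and $Q$ have the same design and satisfy A1 and A2. Suppose that $|\mu|$ gives no mass to vertical hyperplanes. Then:

(i) $\varphi$ is continuous, and $\varphi(\beta)\to0$ as $\|\beta\|\to\infty$;

(ii) for every $\beta$ and every unit vector $v$, with $t=t(\beta,v)$,
$$\int_0^\infty\frac{\varphi(\beta-sv)-\varphi(\beta)}{s^{3/2}}\,ds
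=2\pi\int_{\{t>0\}}t^{-1/2}d\mu
=\pi\int_0^\infty\frac{\mu(0<t<s)}{s^{3/2}}\,ds. \tag{2}$$

**Proof:** (i) We have
$$|r(\beta)|\le(1+|y|)(1+|w'\beta|),\qquad 1+|w'\beta|\le(1+|y|)(1+|r(\beta)|).$$
Hence
$$|\ell_\beta|\le\log(1+|y|)+\log\big(1+1/|r(\beta)|\big).$$
The first term is integrable by A2. The second is bounded in $L^2(|\mu|)$, uniformly in $\beta$, by A1. So the family $\{\ell_\beta\}$ is uniformly integrable.

If $\beta_k\to\beta$, then $\ell_{\beta_k}\to\ell_\beta$ almost everywhere. If $\|\beta_k\|\to\infty$, pass to a subsequence with $\beta_k/\|\beta_k\|\to v$. Then $\ell_{\beta_k}\to0$ outside the $|\mu|$-null set $\{w'v=0\}$. Vitali's theorem gives (i).

(ii) Note that $r(\beta-sv)/r(\beta)=1+s/t$. The remaining part of $\ell_{\beta-sv}-\ell_\beta$ depends only on $x$ and is bounded in absolute value by $\log(1+s\|w\|)$. Its $\mu$-integral is zero because the designs agree. Thus
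$$\varphi(\beta-sv)-\varphi(\beta)=\int\log|1+s/t|\,d\mu .$$
For real $t\ne0$, the Appendix shows that
$$\int_0^\infty\log|1+s/t|\,s^{-3/2}ds=2\pi\,|t|^{-1/2}I(t>0). \tag{3}$$
By scaling, the integral of the absolute value is at most $C|t|^{-1/2}$, which is $|\mu|$-integrable by A1. Fubini's theorem gives the first equality in (2). The second follows from $2t^{-1/2}=\int_t^\infty s^{-3/2}ds$ for $t>0$. ■

**Proof of Theorem 4.1:** Suppose that $P\ne Q$. Equality of the designs, A1 and A2 all pass to the restrictions in Lemma 3.3. We may therefore assume that $|\mu|$ gives no mass to vertical hyperplanes.

Suppose that $\sup\varphi>0$. By Lemma 4.1(i), the supremum is attained at some $\beta$. Take $v$ from Lemma 3.1 with $\delta=0$. Then the right side of (2) is nonnegative. On the left side, $\varphi(\beta-sv)-\varphi(\beta)$ is nonpositive and tends to $-\varphi(\beta)<0$ as $s\to\infty$. The left side is thus negative, a contradiction. So $\varphi\le0$, and exchanging $P$ and $Q$ gives $\varphi\equiv0$.

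Now apply (2) at $\beta+ce_1$ with $v=e_1$. This gives
$$\int_{\{r(\beta)>c\}}(r(\beta)-c)^{-1/2}d\mu=0\qquad\text{for all }\beta\text{ and }c .$$
Multiply by $c^{-1/2}$ and integrate over $c>0$. Since $\int_0^r(r-c)^{-1/2}c^{-1/2}dc=\pi$ for $r>0$, Fubini's theorem gives $\mu(r(\beta)>0)=0$ for every $\beta$.

Thus $y-x'b$ has the same law under $P$ and $Q$ for every $b\in\mathbb R^{p-1}$. The Fourier transform of $\mu$ vanishes on a dense set, so $\mu=0$. This contradicts $P\ne Q$. ■

**Remarks 4.1**

(I) A1 and A2 hold if the conditional density of $y$ given $x$ is bounded by a constant, $E\|x\|^{1/2}<\infty$ and $E\log(1+|y|)<\infty$. This covers dummy variables, nonlinear and heteroscedastic responses, and the Cauchy design discussed in Remarks 4.2 of Z20.

(II) The left side of (2) is a multiple of a Marchaud derivative of order $1/2$. At this order, the derivative behind $\beta$ depends only on the mass crossed ahead of $\beta$, which is what Lemma 3.1 controls. Maximum principles for fractional derivatives in a freely chosen direction appear, in another setting, in Del Pezzo, Quaas and Rossi (2022).

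(III) Some comparisons have equal designs automatically. For instance, $\beta\mapsto\mathrm{RD}(-\beta;P)$ is the depth of the law of $(x,-y)$. Under A1 and A2, RD is therefore an even function if and only if $(x,y)$ and $(x,-y)$ have the same law. ■

The maximum principle also shows that nearly equal depths force nearly equal distributions.

**Theorem 4.2** Let the probability measures $P$ and $Q$ have the same design. Suppose that, for a constant $L\ge1$:

- both are supported in $\{\|w\|\le L,\ |y|\le L\}$;
- both have conditional densities of $y$ given $x$ bounded by $L$;
- $P(|w'v|\le\varepsilon)\le L\varepsilon$ for all unit $v$ and all $\varepsilon>0$.

Then for every $\gamma\in(0,1/3)$ there is $C=C(L,\gamma)$ such that
$$\sup_\beta\big|P(y\le w'\beta)-Q(y\le w'\beta)\big|\le C\Big(\sup_\beta|\mathrm{RD}(\beta;P)-\mathrm{RD}(\beta;Q)|\Big)^{\gamma}.$$

**Proof:** Lemma 4.1 applies. Let $\delta$ be as in Lemma 3.1, and fix $\kappa\in(0,1)$ and $q>1/\kappa$. Constants below depend only on $L$, $\kappa$ and $q$.

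Let $f$ and $g$ be the two conditional densities. Then $\varphi(\beta)=E\,k_x(w'\beta)$, where
$$k_x(a)=\int\log|y-a|\,\{f(y|x)-g(y|x)\}\,dy .$$
This function is bounded by a constant for $|a|\le2L$. For $|a|>2L$ we may replace $\log|y-a|$ by $\log|1-y/a|$, which gives $|k_x(a)|\le4L/|a|$. So $|k_x(a)|\le C|a|^{-\kappa}$, and the third assumption yields
$$|\varphi(\beta)|\le C_0\|\beta\|^{-\kappa}. \tag{4}$$

Put $M=\sup|\varphi|$ and suppose that $M>0$. After exchanging $P$ and $Q$ if necessary, $\varphi(\beta)=M$ at some $\beta$. Let $R=(2C_0/M)^{1/\kappa}$ and take $v$ from Lemma 3.1. By (4), $\|\beta\|\le R$, and $\varphi(\beta-sv)\le M/2$ for $s\ge2R$. The left side of (2) is therefore at most $-M(2R)^{-1/2}$.

By (1) and the density bound,
$$\mu(0<t<s)\ge-\min(2\delta,L^2s).$$
So the right side of (2) is at least $-C\delta^{1/2}$. Comparing the two bounds gives
$$M\le C\delta^{\kappa/(2\kappa+1)}, \tag{5}$$
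which also holds when $M=0$.

Now fix any $\beta$ and let $G(s)=\mu(r(\beta)\le s)$. This function is $L$-Lipschitz and has compact support. Integration by parts gives
$$\varphi(\beta+ae_1)=\int\log|s-a|\,dG(s)=\pi\,\mathcal HG(a),$$
where $\mathcal H$ is the Hilbert transform. By the Lipschitz bound, Riesz's theorem (see the Appendix) and (4),
$$|G(0)|^{q+1}\le C\|G\|_q^q\le C\int_{\mathbb R}\min\big(M,C_0|a|^{-\kappa}\big)^q\,da\le CM^{q-1/\kappa}.$$
With (5), this bounds $|G(0)|$ by a constant times $\delta$ to the power
$$\frac{\kappa}{2\kappa+1}\cdot\frac{q-1/\kappa}{q+1}.$$
The power tends to $1/3$ as $\kappa\uparrow1$ and $q\to\infty$. Since $\delta\le1$, the theorem follows. ■

## 5 Characterization in simple regression

Now let $p=2$, so that $w=(1,x)'$. The designs are no longer assumed equal, and A1 and A2 are dropped.

**Theorem 5.1** Let $P$ and $Q$ be probability measures on $\mathbb R^2$ under each of which $y$ has a conditional density given $x$. If $\mathrm{RD}(\beta;P)=\mathrm{RD}(\beta;Q)$ for all $\beta\in\mathbb R^2$, then $P=Q$. In particular, RD is one-to-one on all absolutely continuous distributions in the plane.

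**Proof:** A0 holds. Suppose that $\mu\ne0$. In Lemma 3.3 we must have $V=\mathbb R^2$, so $|\mu|$ gives no mass to vertical lines. Let $\lambda$ be the $x$-marginal of $|\mu|$. It is finite and atomless, and
$$\mu(dx,dy)=m(x,y)\,\lambda(dx)\,dy,\qquad\int|m(x,y)|\,dy=1 .$$
Define the slice of $\mu$ along the line $y=w'\beta$ by
$$\nu_\beta(dx)=m(x,w'\beta)\,\lambda(dx).$$

For a disc $K$ of radius $R$ and $g\in L^1(\mathbb R)$, integrating along and across $w$ gives
$$\|w\|\int_K|g(w'\beta)|\,d\beta\le2R\|g\|_1. \tag{6}$$
Hence $\int\|w\|\,d|\nu_\beta|<\infty$ for almost every $\beta$. For such $\beta$ put
$$h_\beta(v)=\int|w'v|\,\nu_\beta(dx),\qquad J(\beta)=\iint|x-\tilde x|\,\nu_\beta(dx)\,\nu_\beta(d\tilde x).$$
Three lemmas will show that $J\le0$ almost everywhere while $\int J=0$.

**Lemma 5.1** For almost every $\beta$, there is a unit vector $v$ with $h_\beta(v)=0$.

**Proof:** The event $0<t(\beta,v)<s$ says that $y$ lies strictly between $w'\beta$ and $w'\beta+sw'v$. So, for every unit $v$,
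$$\Big|\frac{\mu(0<t<s)}s-h_\beta(v)\Big|\le \epsilon_s(\beta),$$
where
$$\epsilon_s(\beta)=\frac1s\int\int_{|a|\le s\|w\|}|m(x,w'\beta+a)-m(x,w'\beta)|\,da\,\lambda(dx).$$
By (6),
$$\int_K\epsilon_s(\beta)\,d\beta\le2R\int\frac1{s\|w\|}\int_{|a|\le s\|w\|}\|m(x,\cdot+a)-m(x,\cdot)\|_1\,da\,\lambda(dx).$$
The integrand with respect to $\lambda$ is at most $4$. It tends to zero as $s\downarrow0$ because translation is continuous in $L^1$. Thus $\epsilon_s\to0$ in $L^1(K)$, and along some sequence $s_k\downarrow0$ it tends to zero almost everywhere in $K$.

At any point where it does, Lemma 3.1 gives a unit $v_+$ with $h_\beta(v_+)\ge0$. With $P$ and $Q$ exchanged, it gives a unit $v_-$ with $h_\beta(v_-)\le0$. The function $h_\beta$ is continuous on the unit circle, so it has a zero. The disc $K$ was arbitrary. ■

**Lemma 5.2** Let $\nu$ be an atomless signed measure on $\mathbb R$ with $\int\|w\|\,d|\nu|<\infty$. If $\int|w'v|\,d\nu=0$ for some unit $v$, then
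$$\iint|x-\tilde x|\,\nu(dx)\,\nu(d\tilde x)\le0,$$
with equality only if $\nu=0$.

**Proof:** Take a unit vector $u\perp v$ and put $z=w'u/w'v$. The map $x\mapsto z$ is defined and injective outside at most one point. Computing a determinant in the basis $(v,u)$ gives
$$|x-\tilde x|=|\det(w,\tilde w)|=|w'v|\,|\tilde w'v|\,|z-\tilde z| .$$
Let $\rho$ be the image of $|w'v|\,\nu(dx)$ under $x\mapsto z$. It has total mass zero, and $|\rho|$ has a finite first moment. Since $|z-\tilde z|=\int\{I(z\le s)-I(\tilde z\le s)\}^2ds$, the double integral equals
$$\iint|z-\tilde z|\,\rho(dz)\,\rho(d\tilde z)=-2\int\rho\big((-\infty,s]\big)^2ds .$$
This is nonpositive, and it vanishes only if $\rho=0$. As $\nu$ is atomless, $\rho=0$ implies $\nu=0$. ■

**Lemma 5.3** $J$ is integrable over $\mathbb R^2$, and $\int J(\beta)\,d\beta=0$.

**Proof:** For $x\ne\tilde x$, the map $\beta\mapsto(y,\tilde y)=(w'\beta,\tilde w'\beta)$ is a bijection with absolute Jacobian $|x-\tilde x|$. Hence
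$$\int|x-\tilde x|\,m(x,w'\beta)\,m(\tilde x,\tilde w'\beta)\,d\beta=\int m(x,y)\,dy\int m(\tilde x,\tilde y)\,d\tilde y .$$
The same calculation with $|m|$ gives the value one, which justifies Fubini's theorem. The diagonal is $\lambda\otimes\lambda$-null because $\lambda$ is atomless. Integrating over $(x,\tilde x)$ therefore gives $\int J=\mu(\mathbb R^2)^2=0$. ■

By Lemmas 5.1 and 5.2, $J\le0$ almost everywhere. By Lemma 5.3, $J=0$ almost everywhere. The equality case of Lemma 5.2 then gives $\nu_\beta=0$ for almost every $\beta$.

By Fubini's theorem, for $\lambda$-almost every $x$ we have $m(x,w'\beta)=0$ for almost every $\beta$, and hence $m(x,\cdot)=0$ almost everywhere. So $\mu=0$, a contradiction. This completes the proof of Theorem 5.1. ■

**Remarks 5.1**

(I) Lemma 5.3 expresses the fact that two nonparallel lines meet once. For a positive measure, this count gives the Holmes–Thompson area of the Crofton metric; see Cossarini and Sabourau (2020).

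(II) Lemma 5.2 is a form of Minkowski's inequality for mixed areas. Its last step is the one-dimensional energy distance identity (Székely and Rizzo, 2013). Playing a global identity against a pointwise inequality is the strategy of Mukhometov (1977) in planar boundary rigidity. ■

## 6 Regression symmetric distributions

Suppose that $P(r(\beta^*)=0)=0$ and that $w'\beta^*$ is a conditional median of $y$ given $x$. This is regression symmetry in the sense of Rousseeuw and Struyf (2004) (RS04), and it gives $\mathrm{RD}(\beta^*;P)=1/2$. In this case an optimal direction is known in advance, and the depth can be inverted explicitly.

**Theorem 6.1** Let $p\ge2$, and let $P$ be a probability measure with $P(r(\beta^*)=0)=0$ and $\mathrm{RD}(\beta^*;P)=1/2$. Put $z=w/r(\beta^*)$.

(i) Whenever $P(w'b=0)=0$,
$$\mathrm{RD}(\beta^*+b;P)=\tfrac12-P(z'b>1). \tag{7}$$

(ii) Every probability measure $Q$ with the same RD as $P$ equals $P$.

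**Proof:** Replacing $y$ by $r(\beta^*)$, assume that $\beta^*=0$. Then $r(b)=y(1-z'b)$.

(i) The numbers $D(0,b;P)$ and $D(0,-b;P)$ sum to one, and each is at least $1/2$. So $P(z'b>0)=1/2$, and
$$\mathrm{RD}(b;P)\le D(b,b;P)=P(0<z'b\le1)=\tfrac12-P(z'b>1).$$
For any $v$, the conditions $y\,w'v\ge0$ and $z'b\le1$ imply $r(b)w'v\ge0$. Hence $D(b,v;P)\ge\frac12-P(z'b>1)$, which proves (7).

(ii) Call $b$ generic if $P(w'b=0)=Q(w'b=0)=0$. By Fubini's theorem almost every $b$ is generic, and nonzero multiples of a generic vector are generic. For generic $b$ and $s>0$,
$$\mathrm{RD}(sb;Q)\le D(sb,b;Q)\le Q(y\,w'b>0).$$
By (7), the left side tends to $1/2$ as $s\downarrow0$. Applying this to $b$ and $-b$ shows that $Q(y=0)=0$. Also $\mathrm{RD}(0;Q)=1/2$, so (7) holds for $Q$.

Using all nonzero multiples of $b$, we see that $z'b$ has the same law under $P$ and $Q$ for every generic $b$. The characteristic functions of $z$ then agree on a dense set, hence everywhere. Finally, $z=(1/y,\,x'/y)'$ determines $(x,y)$. ■

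**Example 6.1** Let $(x,y)$ be standard bivariate normal, as in Example 2.1 of Z20, and let $\Phi$ be the standard normal distribution function. Formula (7) covers all cases at once:
$$\mathrm{RD}(\beta;P)=\tfrac12P(|y|>|w'\beta|)=E\big\{1-\Phi(|\beta_0+\beta_1x|)\big\}.$$
By Theorem 6.1, no other probability measure has this depth function. ■

**Remarks 6.1**

(I) RS04 relate regression symmetry to angular symmetry by a projective transformation, and VAR00 study RD at elliptical distributions. The proof of (7) builds on that viewpoint.

(II) The two laws of N21 have characteristic functions $\exp\{-(\sum_j|\xi_j|)^{1/2}\}$ and $\exp\{-\sum_j|\xi_j|^{1/2}\}$. Both have densities and are symmetric in the last coordinate. They have the same HD, but by Theorem 6.1 they have different RD in every dimension.

(III) Let $P_n$ be the empirical distribution of an i.i.d. sample from $P$. Double wedges form a VC class, so $\sup_\beta|\mathrm{RD}(\beta;P_n)-\mathrm{RD}(\beta;P)|$ is $O_p(n^{-1/2})$; see the proof of Theorem 4.2 in Z20. Consider
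$$T_n=\sqrt n\,\sup_\beta|\mathrm{RD}(\beta;P_n)-\mathrm{RD}(\beta;P_0)|.$$
This statistic is bounded in probability when $P=P_0$. It diverges for every $P\ne P_0$ such that the pair is covered by Theorem 4.1, 5.1 or 6.1. The resulting goodness-of-fit test is thus consistent against all those alternatives.

(IV) For $p\ge3$, the results leave open whether two densities that are not regression symmetric can have the same RD. By Theorem 4.1, any such pair satisfying A1 and A2 must have different designs. The exponent $1/3$ in Theorem 4.2 is not claimed to be optimal. ■

## Appendix: An integral and the Hilbert transform

**Proof of (3).** Substitute $s=|t|\sigma^2$. The integral becomes
$$2|t|^{-1/2}\int_0^\infty\sigma^{-2}\log|1\pm\sigma^2|\,d\sigma,$$
with the sign of $t$. The two antiderivatives are
$$-\frac{\log(1+\sigma^2)}\sigma+2\arctan\sigma
\qquad\text{and}\qquad
-\frac{\log|1-\sigma^2|}\sigma+\log\Big|\frac{1-\sigma}{1+\sigma}\Big| .$$
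The second extends continuously across $\sigma=1$. Both tend to zero at $0$, and their limits at infinity are $\pi$ and $0$, respectively. ■

**M. Riesz's theorem** (see Stein, 1970). Let
$$\mathcal HG(a)=\frac1\pi\,\mathrm{p.v.}\!\int \frac{G(s)}{a-s}\,ds.$$
For $1<q<\infty$, $\mathcal H$ is bounded on $L^q(\mathbb R)$ and $\mathcal H^2G=-G$. Consequently $\|G\|_q\le C_q\|\mathcal HG\|_q$.
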